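# Identifiability and Resolution Limits for the Infectivity of Reinfections in a SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Bliman showed that measuring the infected and the primo-infected identifies the three unknown coefficients of a SIS model counting reinfections. We determine how far this extends when the $n$-th infection has its own infectivity $\beta_n$. The setting is a growing outbreak in a previously unexposed population, with known mortality rate $\mu\ge0$ and coefficients in fixed compact supercritical ranges. Exact values of the two outputs identify the whole sequence $(\beta_n)$, together with the reporting and recovery rates. Under a uniform measurement error $\varepsilon$, the number of initial terms that can be guaranteed to a fixed small accuracy is only of order $\log(1/\varepsilon)$, uniformly in $\mu$. If the sequence is known to take three given equally spaced values, the order becomes $\min\{\log^3(1/\varepsilon),\ \mu^{-1}\log(1/\varepsilon)\}$. Both orders are attained with the two outputs, and neither improves when every compartment is measured for all times.

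## I. INTRODUCTION

Fitting a compartmental model makes sense only if the data determine its parameters. For epidemic models this question is surveyed in [3], and the SIRS model is treated in [10]. Such results usually concern finitely many coefficients and exact data. With infinitely many coefficients, one must also ask how many remain accessible under a small measurement error.

Models that count reinfections lead naturally to this question. Building on Katriel [9], Fang and Bliman [6] studied an infinite system indexed by the number of infections. They proved that the contact, recovery and reporting rates of a SIS model become identifiable when the primo-infected are measured along with the infected. Observers for that model are given in [7]. In [6] all infections are equally contagious. Fang's thesis [5] introduces a class of models where transmission depends on the number of past infections, and models with two kinds of infection are analyzed in [5], [8]. To our knowledge, the recovery of a whole sequence of infectivities has not been studied.

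Here we prove that the two outputs of [6] determine such a sequence, for a growing outbreak in a previously unexposed population with parameters in fixed compact supercritical ranges. We then find the precision needed in the worst case to detect a change of fixed size in $\beta_n$. It is $e^{-\Theta(n)}$ in general, and $e^{-\Theta(n^{1/3}+\mu n)}$ when the preceding terms are unchanged. The examples giving these limits remain nearly indistinguishable when the entire state is measured. They exist even for $\mu=0$, when everybody undergoes an $n$-th infection.

The exponent $1/3$ is that of mean-based trace reconstruction, found by De, O'Donnell and Servedio [4] and by Nazarov and Peres [11]. We borrow their strategy of reducing to the Littlewood-type estimates of Borwein, Erdélyi and Kós [1], [2]. Lemmas 5 and 8(2) are versions of those estimates, with proofs included for completeness. In [4], [11] the unknown sequence passes through a fixed linear channel with an explicit generating function. Here the channel varies in time and depends on the unknown sequence through the force of infection. Lemmas 3, 4, 6 and 7 deal with this.

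Section II sets up the model and Section III proves identifiability. Section IV gives stability estimates, and Section V constructs the matching examples. Section VI deduces the number of recoverable infectivities.

## II. A SIS MODEL WITH COUNT-DEPENDENT INFECTIVITY

Let $I_k$ be the proportion of individuals in their $k$-th infection, and $S_k$ that of susceptible individuals with $k-1$ past infections. For $k\ge1$,
$$
\dot S_k=\gamma I_{k-1}-(\lambda+\mu)S_k,\qquad
\dot I_k=\lambda S_k-(\gamma+\mu)I_k,\qquad
\lambda=\sum_{j\ge1}\beta_jI_j, \tag{1}
$$
where the convention $\gamma I_0:=\mu$ accounts for births. Initially
$$
I_1(0)=\iota,\qquad S_1(0)=1-\iota,\qquad S_k(0)=I_k(0)=0\quad(k\ge2), \tag{2}
$$
as in the simulations of [6]. With $I=\sum_kI_k$, the outputs are
$$
y=\alpha I,\qquad y_1=\alpha I_1 .
$$
We call $(\beta_k)$ the *profile*. A constant profile gives the SIS model of [6]. The state $x=(S_k,I_k)_{k\ge1}$ carries the $\ell^1$ norm $\|\cdot\|$.

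The rate $\mu\in[0,\mu_+]$ is known. The unknown $p=(\alpha,\gamma,\iota,(\beta_k))$ belongs to the set $\mathcal P$ defined by
$$
\alpha\in[\alpha_-,1],\quad \gamma\in[\gamma_-,\gamma_+],\quad \iota\in[\iota_-,\iota_+],\quad \beta_k\in[\beta_-,\beta_+].
$$
The lower bounds $\alpha_-,\gamma_-,\iota_-,\beta_-$ and $M:=\beta_+-\beta_-$ are positive. Throughout we assume the growth condition
$$
\rho_-:=\beta_-(1-\iota_+)-\gamma_+-\mu_+>0. \tag{3}
$$
We also fix an accuracy $\delta\in(0,M/2]$. Positive constants $c,C$ may change from line to line. They depend only on these bounds and on $\delta$, and **never on $n$ or $\mu$**.

**Lemma 1.** *For $p\in\mathcal P$, (1)–(2) has a unique solution on $[0,\infty)$. It is nonnegative, $\|x\|=1$, and its first three derivatives have norm at most $C$. Moreover*
$$
I\ge\iota_-,\qquad 1-I\ge\gamma_-/\beta_+,\qquad \lambda_-:=\beta_-\iota_-\le\lambda\le\beta_+ .
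$$

*Proof.* The vector field is a continuous quadratic polynomial on $\ell^1\times\ell^1$, so local solutions exist and are unique. If $\lambda$ is replaced by its positive part, the solution satisfies a linear system with nonnegative off-diagonal coefficients and source. It is therefore nonnegative, and solves (1). Summing the equations gives $\|x\|=1$, hence global existence and the derivative bounds. Finally,
$$
\dot I=\lambda(1-I)-(\gamma+\mu)I,\qquad \beta_-I\le\lambda\le\beta_+I. \tag{4}
$$
Thus $\dot I>0$ when $0<I\le\iota_+$, and $\dot I\le0$ when $1-I\le\gamma_-/\beta_+$. By (3), $1-\iota>\gamma_-/\beta_+$. The bounds follow. ∎

We will use a probabilistic description of the solution. Given $\lambda(\cdot)$, a *tagged individual* never dies and obeys two independent Poisson clocks. The infection clock has rate $\lambda(t)$ and sends $S_k$ to $I_k$. The recovery clock has rate $\gamma$ and sends $I_k$ to $S_{k+1}$. Other rings have no effect. We call $k$ the *index* of the individual, and $S$ or $I$ its *type*.

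The transition operator $P(t,u)$ of this process is a contraction in $\ell^1$. Writing $\mathbf e$ for unit vectors,
$$
x(t)=e^{-\mu t}P(t,0)x(0)+\mu\int_0^te^{-\mu(t-u)}P(t,u)\mathbf e_{S_1}\,du. \tag{5}
$$

Quantities attached to a second parameter $\tilde p\in\mathcal P$ carry a tilde. We put
$$
\Delta_k=\tilde\beta_k-\beta_k,\qquad D=\sum_k\Delta_kI_k,\qquad \tilde D=\sum_k\Delta_k\tilde I_k,
$$
$$
d(p,\tilde p)=\sup_{t\ge0}\max\{|\tilde y(t)-y(t)|,\ |\tilde y_1(t)-y_1(t)|\}\le1 .
$$

## III. OBSERVABILITY AND IDENTIFIABILITY

With exact data, two outputs suffice for infinitely many unknowns.

**Theorem 1.** *If $p,\tilde p\in\mathcal P$ give the same $(y,y_1)$ on $[0,T]$ for some $T>0$, then $p=\tilde p$, and hence $x=\tilde x$.*

*Proof.* Let $\lambda_0=\lambda(0)=\beta_1\iota$ and $\rho=\beta_1(1-\iota)-\gamma-\mu\ge\rho_-$. At $t=0$ we have $\dot I=\dot I_1=\rho\iota$ and $\dot I_k=0$ for $k\ge2$. Hence $\dot\lambda(0)=\rho\lambda_0$. Differentiating (4) and (1) gives
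$$
\ddot I(0)=\rho\iota(\rho-\lambda_0),\qquad \ddot I(0)-\ddot I_1(0)=\lambda_0\gamma\iota .
$$
With the outputs evaluated at $0$, we obtain successively
$$
\rho=\frac{\dot y}{y},\quad
\lambda_0=\rho-\frac{\ddot y}{\dot y},\quad
\gamma=\frac{\ddot y-\ddot y_1}{\lambda_0y},\quad
\iota=\frac{\lambda_0}{\rho+\gamma+\mu+\lambda_0},\quad
\alpha=\frac y\iota . \tag{6}
$$
At any time, (4) gives
$$
\lambda=\frac{\dot y+(\gamma+\mu)y}{\alpha-y}. \tag{7}
$$
So $p$ and $\tilde p$ share $\alpha,\gamma,\iota$, and $\lambda=\tilde\lambda$ on $[0,T]$. By (5), $x=\tilde x$ there, and thus $D=\tilde\lambda-\lambda=0$.

Induction in (1) shows that, as $t\to0$,
$$
I_k(t)\sim\iota(\gamma\lambda_0)^{k-1}\frac{t^{2k-2}}{(2k-2)!}.
$$
The total mass of index greater than $n$ is at most $\gamma\int_0^tI_n=O(t^{2n-1})$. If $\Delta_n$ were the first nonzero term of $\Delta$, we would have $D(t)\sim\Delta_nI_n(t)$, a contradiction. ∎

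*Remark 1.* Some assumption on the initial state is needed. For a constant profile and $\mu>0$, the endemic equilibrium is geometric [6]: $I_k^*=\phi^{k-1}I_1^*$, where
$$
\phi=\frac{\lambda^*\gamma}{(\lambda^*+\mu)(\gamma+\mu)}.
$$
It remains an equilibrium under any change of profile with $\sum_k\Delta_k\phi^k=0$. □

## IV. STABILITY ESTIMATES

The next result makes Theorem 1 quantitative. The two parameters need not share $\alpha$, $\gamma$ or $\iota$. Put
$$
\ell_n=n^{1/3}+\mu n .
$$

**Theorem 2.** *Let $p,\tilde p\in\mathcal P$ and $n\ge1$, with $|\tilde\beta_n-\beta_n|\ge\delta$.*

1. *One has $d(p,\tilde p)\ge e^{-Cn}$.*
2. *If moreover $\tilde\beta_k=\beta_k$ for all $k<n$, then $d(p,\tilde p)\ge e^{-C\ell_n}$.*

The proof uses four lemmas. Write $\eta=d(p,\tilde p)^{1/3}$.

**Lemma 2.** *For all $t\ge0$, $|D(t)|\le C(1+t)\eta$.*

*Proof.* The output differences are bounded by $\eta^3$, and their third derivatives by $C$. Finite differences with step $\eta$ then bound their first two derivatives by $C\eta$. The denominators in (6)–(7) are bounded below, by (3) and Lemma 1. Hence
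$$
|\tilde\gamma-\gamma|+|\tilde\iota-\iota|+\sup_t|\tilde\lambda-\lambda|\le C\eta .
$$
Since $P$ is a contraction, Duhamel's formula gives $\|\tilde x(t)-x(t)\|\le C(1+t)\eta$. We conclude from $D=\tilde\lambda-\lambda-\sum_k\tilde\beta_k(\tilde I_k-I_k)$. ∎

Let $K_t$ be the index of a tagged individual for $p$ with initial law $x(0)$, and let $\Lambda_t(s)=\mathbb E\,e^{sK_t}$. This is finite, because $K_t-1$ is at most the number of recovery rings. Set $\sigma_+=1+2\mu_+$. The following weights replace the Laplace transform, which is not adapted to a time-dependent $\lambda$.

**Lemma 3.** *There is a constant $C_1$ with the following property. If $0<\sigma\le\sigma_+$, $\sigma\ge2\mu$ and $s\ge C_1\sigma$, there exist $A\ge1$ and a positive function $V$ such that*
$$
V(t)\le e^{-\sigma t},\qquad V(t)\Lambda_t(s)\le e^{2s},\qquad
\gamma\int_0^\infty e^{\mu t}VI_k\,dt=Ae^{-sk}\quad(k\ge1).
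$$

*Proof.* Consider the Riccati equation
$$
\dot w=\gamma(w-e^s)+\lambda w(w-1),
$$
and put $h=\sigma/\lambda_-$. Choose $C_1$ so that $s\ge C_1\sigma$ implies $s>h+\beta_+h(1+h)/\gamma_-$. The right-hand side is then negative at $w=1+h$ and positive at $w=e^s$. So $[1+h,e^s]$ is invariant in backward time. The initial values whose solutions stay in this interval on $[0,T]$ form nonempty nested compact sets. Hence some solution $w$ stays in it forever.

Put $V=\exp(-\int_0^t\lambda(w-1))$ and $U=wV$. Then $V\le e^{-\sigma t}$ and
$$
\dot V=\lambda(V-U),\qquad \dot U=\gamma(U-e^sV).
$$
Together with (1), this yields
$$
\frac{d}{dt}\big[e^{\mu t}(UI_k+VS_k)\big]=\gamma e^{\mu t}V\,(I_{k-1}-e^sI_k). \tag{8}
$$
Let $a_k=\gamma\int_0^\infty e^{\mu t}VI_k\,dt$ for $k\ge0$. Since $\sigma>\mu$, we can integrate (8) over $[0,\infty)$. By (2), we get $a_k=e^{-s}a_{k-1}$ for $k\ge2$, and $a_1=Ae^{-s}$ with
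$$
A=a_0+w(0)\iota+1-\iota\ge1 .
$$

The law of the tagged individual satisfies (8) with $\mu=0$ and no births. Multiply these identities by $e^{sk}$ and sum over $k$. The right-hand sides cancel, so
$$
\mathbb E\big[e^{sK_t}(U\mathbf 1_{\rm infected}+V\mathbf 1_{\rm susceptible})\big]=e^s\big(w(0)\iota+1-\iota\big)\le e^{2s}.
$$
As $U\ge V$, the remaining bound follows. ∎

Let $F(z)=\sum_k\Delta_kz^k$. Under the hypotheses of Lemma 3, summation over $k$ gives
$$
|F(e^{-s})|\le\gamma\int_0^\infty e^{\mu t}V(t)\,|D(t)|\,dt. \tag{9}
$$
Set $s_+=C_1\sigma_+$.

**Lemma 4.** *For $0\le s\le2s_+$ and $t\ge0$, one has $\Lambda_t(2s)\le Ce^{Cs^2t}\Lambda_t(s)^2$.*

*Proof.* Define
$$
g(t)=\int_t^\infty\gamma\, e^{-\int_t^u(\lambda+\gamma)}\,du\in[0,1],\qquad m(t)=\int_0^t\lambda g .
$$
Then $\dot g=(\lambda+\gamma)g-\gamma$, so
$$
Z_t=K_t+g(t)\mathbf 1_{\rm infected}-m(t)
$$
has zero drift in both types. It is a martingale with $Z_0\in[1,2]$. Its jumps lie in $[0,1]$ and occur at rate at most $\beta_++\gamma_+$.

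For $j\in[0,1]$ we have $e^{2sj}-1-2sj\le Cs^2$. Therefore $e^{2sZ_t-Cs^2t}$ is a supermartingale for a suitable $C$, which gives
$$
\Lambda_t(2s)\le e^{4s+2sm(t)+Cs^2t}.
$$
On the other hand $\mathbb EK_t\ge m(t)$, so $\Lambda_t(s)\ge e^{sm(t)}$ by Jensen's inequality. ∎

We recall the two-constants theorem [12]. Let $f$ be holomorphic with $|f|\le C_0$ in a disc or half-plane $\Omega$, and let $|f|\le\epsilon\le C_0$ on a segment $J\subset\Omega$. Then $|f|\le C_0(\epsilon/C_0)^{\omega}$ on $\Omega\setminus J$, where $\omega$ is the harmonic measure of $J$ in $\Omega\setminus J$.

**Lemma 5** (cf. [2]). *Let $G(z)=\sum_{j\ge0}g_jz^j$ with $|g_j|\le M$ and $|g_0|\ge\delta$. For $0<s_0\le s_+$,*
$$
\max_{s_0\le s\le2s_0}|G(e^{-s})|\ge e^{-C/s_0}.
$$

*Proof.* Fix $b\ge3s_+$ with $M/(e^b-1)\le\delta/2$, and let $f(s)=s^2G(e^{-s})$. Then $|f(b)|\ge b^2\delta/2$. In the disc $|s-b|<b$ we have $\operatorname{Re}s>|s|^2/(2b)$ and $|G(e^{-s})|\le M(1+1/\operatorname{Re}s)$. Hence $|f|\le C_0:=M(4b^2+2b)$ there.

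The map
$$
\zeta=\frac{1/s-1/(2b)}{1/(2s_0)-1/(2b)}
$$
sends this disc onto the right half-plane. The preimage of $[1,2]$ lies in $[s_0,2s_0]$, and $b$ is sent to $s_0/(b-s_0)\in[s_0/b,1/2]$. By Hopf's boundary lemma, the harmonic measure of $[1,2]$ at $\zeta\in(0,1/2]$ is at least $c\zeta$. The two-constants theorem gives $\max_{[s_0,2s_0]}|f|\ge e^{-C/s_0}$. Dividing by $s^2\le4s_+^2$ completes the proof. ∎

*Proof of Theorem 2.*

• **Assertion 1.** Take $\sigma=\sigma_+$. By (9) and Lemma 2, $|F|\le C\eta$ on $[0,z_0]$, where $z_0=\min\{e^{-s_+},1/4\}$. Also $|F|\le3M$ for $|z|<3/4$. The two-constants theorem gives $|F|\le C\eta^c$ on $|z|=1/2$. Cauchy's inequality then yields
$$
\delta\le|\Delta_n|\le C\,2^n\eta^c,
$$
which proves the assertion.

• **Assertion 2.** Take $\sigma=n^{-1/3}+2\mu$ and $s\in[C_1\sigma,2C_1\sigma]$. Put $G(z)=z^{-n}F(z)$.

Individuals driven by the same clocks preserve the order $S_1<I_1<S_2<\cdots$, and newborns start in the lowest state. So (5) gives $\sum_{k\ge n}I_k(t)\le\mathbb P(K_t\ge n)$. Since $\Delta_k=0$ for $k<n$, Markov's inequality gives
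$$
|D(t)|\le Me^{-2sn}\Lambda_t(2s).
$$
Take the geometric mean of this bound and that of Lemma 2. By Lemmas 3 and 4,
$$
e^{sn}V(t)|D(t)|\le C(1+t)\,\eta^{1/2}e^{Cs^2t}.
$$
We use this in (9) for $t\le8C_1n$. For larger $t$ we use Lemma 2 together with
$$
e^{sn+\mu t}V(t)\le e^{2C_1\sigma n-\sigma t/2}\le e^{-\sigma t/4}.
$$
Since $\sigma^2n\le C\ell_n$ and $\sigma^{-1}\le n^{1/3}$, we obtain
$$
|G(e^{-s})|\le Cn^2\eta^{1/2}e^{C(\sigma^2+\mu)n}+C\eta\,\sigma^{-2}\le\eta^{1/2}e^{C\ell_n}.
$$
By Lemma 5, the left-hand side is at least $e^{-Cn^{1/3}}$ for some such $s$. Hence $\eta\ge e^{-C\ell_n}$. ∎

## V. NEARLY INDISTINGUISHABLE EPIDEMICS

Both exponents in Theorem 2 are optimal, even when the whole state is measured and only the profile is unknown.

**Theorem 3.** *Fix admissible $\alpha,\gamma,\iota$, a number $\beta\in[\beta_-+\delta,\beta_+-\delta]$ and $n\ge1$. In each case below there exist $p,\tilde p\in\mathcal P$, both with these $\alpha,\gamma,\iota$, having the stated properties.*

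1. *The profile of $p$ is constant and equal to $\beta$, $|\tilde\beta_n-\beta|=\delta$, and*
$$\sup_{t\ge0}\|\tilde x(t)-x(t)\|\le Ce^{-cn}.$$
2. *Both profiles are nonincreasing, $|\tilde\beta_n-\beta_n|=\delta$, and the same bound holds. Here we require $\delta\le\delta_0$, where $\delta_0>0$ depends only on the bounds of Section II.*
3. *The profile of $p$ is constant and equal to $\beta$. That of $\tilde p$ takes values in $\{\beta-\delta,\beta,\beta+\delta\}$ and first differs from $\beta$ at index $n$, and*
$$\sup_{t\ge0}\|\tilde x(t)-x(t)\|\le Ce^{-c\ell_n}.$$

Individuals old enough to reach index $n$ are spread over many indices, which averages out oscillations of the profile. We first prove this for every admissible force of infection, so that it applies directly to the perturbed nonlinear system. Define
$$
\|f\|_*=\sup_{T\ge0}\int_0^Te^{-\mu(T-t)}|f(t)|\,dt,\qquad
\widehat\Delta(\theta)=\sum_k\Delta_ke^{ik\theta}.
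$$

**Lemma 6.** *If $p,\tilde p\in\mathcal P$ and $\Delta$ is supported in $[n/2,2n]$, then*
$$
\|\tilde D\|_*\le Ce^{-cn}+Cn\,e^{-c\mu n}\max_{|\theta|\le\pi}|\widehat\Delta(\theta)|e^{-cn\theta^2}.
$$

*Proof.* Consider a tagged individual for $\tilde p$, started at time $u$ with index $1$. At age $\tau$, let $K$ be its index and $\pi_k$ its probability of being in $I_k$. Put $H_u(\tau)=\sum_k\Delta_k\pi_k$.

The jump rates lie between two positive constants. So there is a constant $q>0$ such that, in any unit time interval and from any state of index $k$, the individual ends in each of $S_{k+1}$ and $S_{k+2}$ with probability at least $q$.

*Small ages.* Let $\tau_0=n/(8\gamma_+)$. Comparison with the recovery clock gives $\mathbb Ee^K\le e^{1+2\gamma_+\tau}$. For $\tau\le\tau_0$, therefore,
$$
|H_u(\tau)|\le M\,\mathbb P(K\ge n/2)\le Ce^{-n/4}.
$$

*Large ages.* We have $\mathbb Ee^{-K}\le(1-q+q/e)^{\lfloor\tau\rfloor}\le Ce^{-c_1\tau}$ for a constant $c_1>0$. Hence
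$$
|H_u(\tau)|\le M\,\mathbb P(K\le2n)\le Ce^{2n-c_1\tau}.
$$
The integral over $\tau\ge3n/c_1$ is at most $Ce^{-n}$.

*Intermediate ages.* To a time interval, associate the $2\times2$ matrix with entries
$$
\mathbb E\big[e^{i\theta(\text{increment of the index})}\mathbf 1_{\text{final type}}\,\big|\,\text{initial type}\big].
$$
These matrices multiply over consecutive intervals, because the jump rates do not depend on the index. Their $\ell^1$ operator norm is at most $1$. For a unit interval and $|\theta|\le\pi$, it is at most
$$
1-2q+q|1+e^{i\theta}|\le e^{-c\theta^2}.
$$
Thus $|\sum_k\pi_ke^{ik\theta}|\le Ce^{-c\theta^2\tau}$. For $\tau\ge\tau_0$, Parseval's identity gives
$$
|H_u(\tau)|\le CQ,\qquad Q:=\max_{|\theta|\le\pi}|\widehat\Delta(\theta)|e^{-cn\theta^2}.
$$

Combining the three ranges,
$$
\int_0^{T-u}|H_u(\tau)|\,d\tau\le Ce^{-cn}+CnQ\,\mathbf 1_{T-u\ge\tau_0}. \tag{10}
$$
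By (5), $\int_0^Te^{-\mu(T-t)}|\tilde D|\,dt$ is at most an average of the left-hand side of (10). The initial population has weight $e^{-\mu T}$, and births at time $u$ have weight $\mu e^{-\mu(T-u)}du$. These weights sum to $1$, and those with $T-u\ge\tau_0$ sum to at most $e^{-\mu\tau_0}$. ∎

The next lemma controls the feedback for all times.

**Lemma 7.** *There is $v_0>0$, depending only on the bounds of Section II, with the following property. If $p,\tilde p\in\mathcal P$ differ only in their profiles and $v:=\sum_k|\beta_{k+1}-\beta_k|\le v_0$, then*
$$
\sup_{t\ge0}\|\tilde x(t)-x(t)\|\le C\|\tilde D\|_* .
$$

*Proof.* We restrict $T$ in the definition of $\|\cdot\|_*$ to a bounded interval, so that all norms are finite. The constants will not depend on that interval.

Let $f=\tilde\lambda-\lambda$. Duhamel's formula reads
$$
\tilde x(t)-x(t)=\int_0^te^{-\mu(t-u)}f(u)\sum_k\tilde S_k(u)\,P(t,u)(\mathbf e_{I_k}-\mathbf e_{S_k})\,du. \tag{11}
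$$
In particular $\|\tilde x(t)-x(t)\|\le2\|f\|_*$. Put $b_k=\beta_k-\beta_1$, so that $|b_k|\le v$, and define
$$
B=\sum_kb_kI_k,\qquad R=\sum_kb_k(\tilde I_k-I_k).
$$
Then
$$
f=\beta_1(\tilde I-I)+R+\tilde D. \tag{12}
$$

*Estimate of $R$.* Give the value $b_j$ to the state $I_j$, and $0$ to susceptible states. Run two tagged individuals from $I_k$ and $S_k$ with the same clocks. Until the first ring, whose mean delay is at most $1/\gamma$, their values differ by at most $v$.

If that ring is an infection, they coincide afterwards. Otherwise they have the same type from then on, with indices differing by one. Their values then differ by $b_{j+1}-b_j$ while the lower one is in $I_j$, which lasts a mean time at most $1/\gamma$.

The expected time integral of the absolute difference is thus at most $2v/\gamma$. By (11) and Fubini's theorem,
$$
\|R\|_*\le(2v/\gamma)\|f\|_* . \tag{13}
$$

*Estimate of $\tilde I-I$.* Let $\xi=1/I$ and $r=\beta_1-\gamma-\mu\ge\rho_-$. By (4),
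$$
\dot\xi=-r\xi+\beta_1-B(\xi^2-\xi).
$$
The function $\tilde\xi=1/\tilde I$ satisfies the same equation with $B+R+\tilde D$ in place of $B$. So $\chi=\tilde\xi-\xi$ vanishes at $0$ and satisfies
$$
\dot\chi=-\big[r+B(\xi+\tilde\xi-1)\big]\chi-(R+\tilde D)(\tilde\xi^2-\tilde\xi).
$$
If $v\le\rho_-\iota_-/4$, the bracket is at least $\rho_-/2$. Therefore
$$
|\tilde I-I|(t)\le|\chi(t)|\le\iota_-^{-2}\int_0^te^{-\rho_-u/2}\,|R+\tilde D|(t-u)\,du .
$$
Delaying a function, extended by zero to negative times, does not increase $\|\cdot\|_*$. Hence $\|\tilde I-I\|_*\le C(\|R\|_*+\|\tilde D\|_*)$.

With (12) and (13), this gives $\|f\|_*\le Cv\|f\|_*+C\|\tilde D\|_*$. For $v_0$ small enough, the first term on the right is absorbed. ∎

It remains to construct the perturbations. The second construction is a classical pigeonhole argument; compare [1], [2].

**Lemma 8.** *For every $n\ge1$ there exist sequences $\Delta$, supported in $[n/2,2n]$ and bounded by $\delta$, of each of the following kinds.*

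1. *$\Delta_n=\delta$, $\sum_k|\Delta_k|\le7\delta$, and $|\widehat\Delta(\theta)|\le Ce^{-cn}$ for $|\theta|\le\pi/4$.*
2. *$\Delta$ takes values in $\{0,\pm\delta\}$, its first nonzero term has index $n$, and $|\widehat\Delta(\theta)|\le Ce^{-cn^{1/3}}$ for $|\theta|\le cn^{-1/3}$.*

*Proof.*

• **First kind.** Let $m=\lfloor n/2\rfloor$, and let $Y$ be the sum of two independent uniform variables on $[-\pi/4,\pi/4]$. Put
$$
h_j=\mathbb Ee^{ijY}=\Big(\frac{\sin(\pi j/4)}{\pi j/4}\Big)^2,\qquad h_0=1.
$$
Then $\sum_{j\in\mathbb Z}h_j\le1+16/3<7$. Define
$$
\Delta_{n+j}=\delta(-1)^jh_j\binom{2m}{m+j}\Big/\binom{2m}{m}\qquad(|j|\le m),
$$
and $\Delta_k=0$ elsewhere. By the binomial formula,
$$
\widehat\Delta(\theta)=\delta e^{in\theta}\,4^m\binom{2m}{m}^{-1}\,\mathbb E\sin^{2m}\frac{\theta+Y}{2}.
$$
For $|\theta|\le\pi/4$, its modulus is at most $\delta(2m+1)\sin^{2m}(3\pi/8)\le Ce^{-cn}$.

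• **Second kind.** For bounded $n$, take a single nonzero term and enlarge $C$. For large $n$, let $L=\lfloor n^{2/3}\rfloor$ and $J=\lfloor\sqrt L/2\rfloor$. To each $a\in\{0,1\}^L$ associate the moments
$$
\sum_{k=0}^{L-1}a_k(k/L)^j\in[0,L],\qquad 0\le j<J.
$$
The cube $[0,L]^J$ is covered by at most $(2Le^J)^J<2^L$ boxes of side $e^{-J}$. Two distinct words therefore have their moment vectors in the same box. Their difference is a nonzero $a\in\{-1,0,1\}^L$ whose $J$ moments have modulus at most $e^{-J}$.

For $|\theta|\le J/(e^2L)$, Taylor's formula and $J!\ge(J/e)^J$ give
$$
\Big|\sum_ka_ke^{ik\theta}\Big|\le e^{-J}e^{L|\theta|}+L\frac{(L|\theta|)^J}{J!}\le(L+1)e^{-J/2}.
$$
Here $J$ is of order $n^{1/3}$ and $J/L$ is of order $n^{-1/3}$. Let $\Delta$ be $\delta a$, shifted so that its first nonzero term has index $n$. ∎

*Proof of Theorem 3.* In each case we set $\tilde\beta_k=\beta_k+\Delta_k$, with $\Delta$ from Lemma 8. Outside the arc on which that lemma bounds $\widehat\Delta$, we use $|\widehat\Delta|\le Cn$ and the factor $e^{-cn\theta^2}$. Provided $p,\tilde p\in\mathcal P$, Lemma 6 then gives $\|\tilde D\|_*\le Ce^{-cn}$ for the first kind. For the second kind it gives $\|\tilde D\|_*\le Ce^{-c\ell_n}$, because $\ell_n\le(1+\mu_+)n$.

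• **Assertions 1 and 3.** Take $\beta_k\equiv\beta$, with $\Delta$ of the first and second kind respectively. Both parameters are in $\mathcal P$, and Lemma 7 applies with $v=0$.

• **Assertion 2.** Take $\Delta$ of the first kind and
$$
\beta_k=\beta_+-\delta-\sum_{1\le j<k}|\Delta_{j+1}-\Delta_j| .
$$
Both $(\beta_k)$ and $(\beta_k+\Delta_k)$ are nonincreasing and lie in $[\beta_+-16\delta,\beta_+]$. Moreover $v\le14\delta$. So Lemmas 6 and 7 apply if $\delta\le\delta_0:=\min\{v_0/14,M/16\}$. ∎

## VI. NUMBER OF RECOVERABLE INFECTIVITIES

We compare two experiments. The first measures $(y,y_1)$, with distance $d$. The second measures $\alpha$, $\gamma$ and the whole state, with distance
$$
d_{\rm all}(p,\tilde p)=|\tilde\alpha-\alpha|+|\tilde\gamma-\gamma|+\sup_{t\ge0}\|\tilde x(t)-x(t)\|\ \ge\ d(p,\tilde p).
$$
For either one, let $N(\varepsilon)$ be the least $n$ such that two admissible parameters at distance at most $2\varepsilon$ satisfy $|\tilde\beta_n-\beta_n|\ge\delta$.

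Suppose the data have error at most $\varepsilon$. Any admissible parameter fitting them within $\varepsilon$ then gives $\beta_k$ with error less than $\delta$ for all $k<N(\varepsilon)$. At index $N(\varepsilon)$ no estimator can guarantee an error below $\delta/2$, since the midpoint of two data sets is compatible with both.

**Corollary 1.** *For sufficiently small $\varepsilon$, the following hold in both experiments, with constants independent of $\mu\in[0,\mu_+]$.*

1. *Over $\mathcal P$, $N(\varepsilon)\asymp\log(1/\varepsilon)$. The same is true over nonincreasing profiles if $\delta\le\delta_0$.*
2. *Over profiles with values in a given set $\{\beta-\delta,\beta,\beta+\delta\}\subset[\beta_-,\beta_+]$,*
$$
N(\varepsilon)\asymp\min\{\log^3(1/\varepsilon),\ \mu^{-1}\log(1/\varepsilon)\},
$$
*where the second term is infinite if $\mu=0$.*

*Proof.* Assertion 1 follows from Theorem 2(1) and Theorem 3(1)–(2).

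In the setting of assertion 2, two profiles that differ at $n$ first differ at some $n'\le n$, and by at least $\delta$. Theorem 2(2) then gives $2\varepsilon\ge e^{-C\ell_{n'}}\ge e^{-C\ell_n}$. Conversely, Theorem 3(3) supplies a pair at distance at most $2\varepsilon$ as soon as $\ell_n\ge C\log(1/\varepsilon)$. Solving for $n$ gives the result. ∎

*Remark 2.* For fixed $\mu>0$, an exponential loss is to be expected, since few individuals live to reach a large index. By Remark 1, the equilibrium mass at index $n$ decays like $\phi^n$, with $1-\phi\asymp\mu$. Rarity alone would thus allow a number of indices of order $(1-\phi)^{-1}\log(1/\varepsilon)$, where $(1-\phi)^{-1}$ is the mean number of infections among the infected computed in [6]. Corollary 1 shows that this factor is not gained for general profiles. When $\mu=0$, one has $\int_0^\infty I_n\,dt=1/\gamma$ for every $n$, and the order is still $\log(1/\varepsilon)$. □

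## VII. CONCLUSIONS

For the outbreaks defined by (1)–(3), the infected and primo-infected curves identify the infectivity of every reinfection. Under a uniform error $\varepsilon$, the number of infectivities guaranteed to a fixed small accuracy is of order $\log(1/\varepsilon)$. For three-valued profiles in a closed population it is of order $\log^3(1/\varepsilon)$. Measuring further reinfection classes can improve only the constants, which we have not optimized. The results concern deterministic dynamics and worst-case errors. Latency, temporary immunity and count-dependent susceptibility are not covered.
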